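# Necessary and Sufficient Conditions for Locally Uniform Higher-Order Confidence Bounds in Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Anitescu and Petra obtained one-sided confidence bounds for the optimal value of a stochastic program with coverage error $O(N^{-1+a})$ for every $a>0$. Among their assumptions are a unique solution, strict complementarity, second-order sufficiency, and a Lipschitz Hessian. We determine how far any method can relax these four assumptions. We consider integrands with Lipschitz gradients and nondegenerate noise, and root-$N$ one-sided bounds whose accuracy is uniform over $N^{-1/2}$-neighborhoods of the sampling law. For every such program, the best exponent of the coverage error, capped at $1$, equals $(s^*-1)/2$. Here $s^*$ is the pointwise Hölder exponent, capped at $3$, of the optimal value under linear tilts of the objective. One procedure achieves every smaller exponent on all these programs. Under the linear independence constraint qualification, an exponent above $1/2$ forces the first three assumptions, while the fourth can be weakened to a Taylor expansion at the solution. If these conditions fail, no method has a better exponent than the normal approximation.

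**Keywords** Stochastic programming · Coverage error · Strict complementarity · Converse theorem

**Mathematics Subject Classification** 90C15 · 90C31 · 62G15

## 1 Introduction

We consider confidence bounds for the optimal value

$$v(P)=\min_{x\in X}f_P(x),\qquad f_P(x):=\mathbb E_PF(x,u),\tag{1}$$

computed from $N$ independent samples of $u\sim P$. The set $X\subset\mathbb R^n$ is compact. In the main application it is given, near each solution, by three times continuously differentiable constraints

$$g_i(x)=0,\ \ i\in\mathcal E,\qquad g_i(x)\le0,\ \ i\in\mathcal I.\tag{2}$$

We write $f=f_P$ and $v^*=v(P)$.

On regular problems, sample average approximation (SAA) and the central limit theorem give one-sided bounds with coverage error of order $N^{-1/2}$. Anitescu and Petra [1, Theorem 5] reduced the error to $O(N^{-1+a})$ by bootstrapping a corrected estimator. They assume that $u$ is bounded [A0], that $\nabla_xF$ has bounded directional derivatives [A1], and that $f$ has a Lipschitz Hessian [A2]. They also require a unique solution $x^*$ [A3], the linear independence constraint qualification (LICQ) [A4], strict complementarity [A5], and second-order sufficiency [A6]. They leave the relaxation of these assumptions open, and single out [A2] as the obstacle to treating two-stage programs with inequality constraints.

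Our aim is a converse: what must be true of a *given* program if some method, of any kind, is higher-order accurate on it? We study root-$N$ one-sided bounds whose accuracy survives perturbations of $P$ of size $N^{-1/2}$. Let $\gamma^*$ be the supremum of the $\gamma$ for which such a bound has coverage error $O(N^{-\gamma})$.

Two notions describe the answer. Under LICQ, let $f^e(z)$ be the restriction of $f$ to the manifold of active constraints, in local coordinates centered at $x^*$. For $2<s\le3$, call the program *$s$-regular* if [A3] and [A5] hold and

$$f^e(z)=v^*+\tfrac12z^THz+O(|z|^s)\quad\text{with }H\text{ positive definite}.\tag{3}$$

Next, let $p^*$ be the infimum of the $p\ge2$ for which $f(x)-v^*\ge c|x-x^*|^p$ on $X$ for some $c>0$. Set $p^*=\infty$ if there is no such $p$, as happens with several solutions. Assuming Lipschitz gradients, nondegenerate noise, and LICQ, we prove the following classification (Theorem 4 and §5).

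| Program | $\gamma^*$ |
|---|---|
| several solutions | $0$ |
| one solution, $p^*>2$ | $1/(2p^*-2)$ |
| $p^*=2$, but $s$-regular for no $s$ | $1/2$ |
| $s$-regular up to a supremum $\bar s<3$ | $(\bar s-1)/2$ |
| $s$-regular for all $s<3$ | at least $1$, with equality possible |

The closest earlier converses are of first order. Van der Vaart [16] showed that regular estimation requires a differentiable functional. Hirano and Porter [8] proved related impossibility results for quantile-unbiased estimation; see also [10]. These results do not separate the last four rows, in all of which $v$ is differentiable. Optimal rates of coverage error have been studied as worst cases over classes of distributions [2,5], and higher-order constructions take the smoothness of the functional as a hypothesis [4,6,7]. We know of no earlier result that derives the regularity of an optimization problem from a rate of coverage.

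## 2 Confidence Bounds

Fix $\alpha\in(0,1)$. A *bound* is a sequence of statistics $U_N$, each a function of $N$ samples and possibly of auxiliary random numbers. This includes every form of sample splitting and resampling. Put

$$\mathcal Q_N(R)=\{Q\ll P:\ \mathbb E_P(dQ/dP-1)^2\le R^2/N\}.$$

We say that the bound has *order $\gamma\ge0$ at $P$* if two conditions hold. First, for some $M$ and all large $N$,

$$\mathbb P_P\big(\sqrt N\,|U_N-v^*|\le M\big)\ge\tfrac12 .\tag{4}$$

Second, for every $R$,

$$\sup_{Q\in\mathcal Q_N(R)}\big|\mathbb P_Q(v(Q)\le U_N)-\alpha\big|=O(N^{-\gamma}).\tag{5}$$

The *coverage exponent* $\gamma^*$ is the supremum of the orders of all bounds.

Both requirements exclude trivial answers. Without (4), a coin toss between $+\infty$ and $-\infty$ has exact coverage. Without the supremum in (5), a bound tailored to $P$ has exact coverage. Our impossibility results allow $U_N$ to depend on $P$, whereas the bound we construct does not use $P$. Since $\alpha$ is arbitrary, the results apply to each endpoint of an equal-tailed interval.

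*Notation:* Expectations without a subscript are under $P$ unless stated otherwise. Positive constants $c,C$ may change from line to line and do not depend on $N$ or on the scale $r$. For a function $\phi$ we write $\phi_r(w)=\phi(rw)/r$. A family of functions $a_r$ on the unit ball, defined for all small $r>0$, is *uniformly smooth* if $\sup_r\|a_r\|_{C^k}<\infty$ for every $k$.

## 3 From Coverage to Smoothness

The probability of a fixed event depends analytically on the sampling law. The use of this fact to restrict exact tests goes back to Linnik [11], and the smoothness of such probabilities also underlies [8]. We need a quantitative version that makes no assumption about a density of $U_N$.

Let $\psi=(\psi_0,\dots,\psi_\ell)$ be a bounded function of $u$ with $\mathbb E\psi=0$. For small $\theta=(\theta_0,y)\in\mathbb R\times\mathbb R^\ell$, define $dP_\theta=(1+\theta^T\psi)\,dP$. A bound has order $\gamma$ *along $\psi$* if (4) holds and (5) holds with $\{P_\theta:|\theta|\le RN^{-1/2}\}$ in place of $\mathcal Q_N(R)$. A bound of order $\gamma$ at $P$ has that order along every $\psi$.

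**Lemma 1** *Let $\phi$ be Lipschitz near $0\in\mathbb R^\ell$, with $\phi(0)=0$. Suppose that $v(P_\theta)$ is continuous and that, for small $r$,*

$$|v(P_\theta)-v^*-\theta_0+\phi(y)|\le r\,\omega(r)\quad\text{whenever }|\theta|\le r,\tag{6}$$

*where $\omega$ is nondecreasing and $\omega(0+)=0$. If some bound has order $\gamma>0$ along $\psi$, then there is a uniformly smooth family $a_r$ such that*

$$\sup_{|w|\le1}|\phi_r(w)-a_r(w)|\le C\big(r^{2\gamma}+\omega(Cr)\big).\tag{7}$$

*Proof* First take $r=N^{-1/2}$ with $N$ large, and put $W=(U_N-v^*)/r$. After enlarging $M$, we have $\mathbb P_P(|W|\le M-1)\ge1/2$. For $z=(z_0,w)$ define

$$\Lambda_z=\prod_{i=1}^N\big(1+rz^T\psi(u_i)\big),\qquad G(t,z)=\mathbb E\big[1\{W\ge t\}\Lambda_z\big].$$

For real $z$ in a bounded set, $G(t,z)$ is the probability of $\{W\ge t\}$ under $P_{rz}$. For complex $z$,

$$|G(t,z)|^2\le\mathbb E|\Lambda_z|^2=\big(1+r^2\,\mathbb E|z^T\psi|^2\big)^N\le e^{C|z|^2}.$$

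By Cauchy's estimates, each $z$-derivative of $G$ is bounded on bounded sets, uniformly in $t$ and $N$.

Put $V(z)=(v(P_{rz})-v^*)/r$. For $|z_0|\le M+1$ and $|w|\le1$, the hypotheses read

$$G(V(z),z)=\alpha+O(r^{2\gamma}),\qquad V(z)=z_0-\phi_r(w)+O(\omega(Cr)).\tag{8}$$

**A level with positive slope.** Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

$$\log\Lambda_{(b,0)}\ge br\sum_i\psi_0(u_i)-b^2\|\psi_0\|_\infty^2,\qquad|b|\le M.$$

By Chebyshev's inequality there is $c_0>0$ for which the event $\Omega=\{\inf_{|b|\le M}\Lambda_{(b,0)}\ge c_0\}$ has probability at least $3/4$.

Divide $[-M,M]$ into equal steps of length $h$, with grid points $b_i$, and put $t_i=V(b_i,0)=b_i+o(1)$. For fixed $h$ and large $N$, the $t_i$ increase, and the $2M/h$ intervals $[t_i,t_{i+1})$ cover $[-M+1,M-1]$. Hence some $i$ satisfies

$$\mathbb P_P\big(\Omega\cap\{t_i\le W<t_{i+1}\}\big)\ge h/(8M).$$

For this $i$,

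$$G(t_i,(b_{i+1},0))-G(t_{i+1},(b_{i+1},0))\ge c_0h/(8M).$$

By (8), the subtracted term equals $G(t_i,(b_i,0))+o(1)$. Taylor's formula then gives

$$\partial_{z_0}G(t_i,(b_i,0))\ge c_0/(8M)-Ch-o(1).$$

We fix $h$ so small that the right side is at least $2\kappa:=c_0/(16M)$ for all large $N$. Write $b=b_i$, $t=t_i$, and $\Gamma(z)=G(t,z)-\alpha$.

**Comparison of two level sets.** The derivative bounds give $\rho\in(0,1)$, independent of $N$, such that $\partial_{z_0}\Gamma\ge\kappa$ when $|z_0-b|\le\rho$ and $|w|\le\rho$. Also $\Gamma(b,0)=o(1)$ and $|\phi_r(w)|\le C|w|$. Thus there is $c\in(0,\rho)$ such that, for $|w|\le c$ and large $N$,

$$\Gamma(b-\rho,w)<0<\Gamma(b+\rho,w),\qquad V(b-\rho,w)<t<V(b+\rho,w).$$

The first pair of inequalities defines a unique $a(w)\in(-\rho,\rho)$ with $\Gamma(b+a(w),w)=0$. Implicit differentiation bounds every derivative of $a$ uniformly in $N$.

The second pair gives $z_0\in(b-\rho,b+\rho)$ with $V(z_0,w)=t$. By (8),

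$$z_0=b+\phi_r(w)+O(\omega(Cr)),\qquad\Gamma(z_0,w)=O(r^{2\gamma}).$$

The lower bound on the slope turns the second relation into $z_0=b+a(w)+O(r^{2\gamma})$. This proves (7) on $|w|\le c$ for $r=N^{-1/2}$.

For an arbitrary small $r$, choose $N$ with $\lambda:=r\sqrt N\in[c/2,c]$ and take $a_r(w)=a(\lambda w)/\lambda$. ∎

Approximations at all scales combine into a single expansion by the dyadic argument of Campanato [3].

**Lemma 2** *Suppose that $\sup_{|w|\le1}|\phi_r-a_r|=O(r^{\sigma-1})$ for a uniformly smooth family $a_r$. Then for every noninteger $s\in(0,\sigma)$ there is a polynomial $\pi$ of degree less than $s$ with $\phi(y)=\pi(y)+O(|y|^s)$.*

*Proof* Put $\eta=\sigma/s-1$ and choose an integer $k\ge\sigma/\eta$. On $|w|\le r^\eta$, the Taylor polynomial of $a_r$ of degree $k-1$ has error $O(r^\sigma)$. Taking $r^{1+\eta}=2^{-j}$, we obtain polynomials $\pi_j$ of degree less than $k$ with $|\phi-\pi_j|\le C2^{-js}$ on $|y|\le2^{-j}$.

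All norms on these polynomials are equivalent, so after rescaling we see that the coefficients of degree $i$ of $\pi_{j+1}-\pi_j$ are $O(2^{-j(s-i)})$. Now sum over $j$. For $i<s$, the coefficients of $\pi_j$ converge, with error $O(2^{-j(s-i)})$, and their limits define $\pi$. For $i>s$, they are themselves $O(2^{-j(s-i)})$. Hence $|\phi-\pi|\le C2^{-js}$ on $|y|\le2^{-j}$. ∎

## 4 The Coverage Exponent of a Stochastic Program

Until §4.4, $X$ is any nonempty compact set. Let $d(x)$ be the distance from $x$ to the solution set of (1). We use two assumptions.

**[B1]** On an open convex set containing $X$, the function $F(\cdot,u)$ is differentiable. Moreover, $F$, $\nabla_xF$, and the Lipschitz constant of $\nabla_xF(\cdot,u)$ are bounded uniformly in $u$.

**[B2]** There are bounded functions $\psi_0,\dots,\psi_n$ of $u$, with mean zero, such that for $x\in X$

$$\mathbb E[\psi_0F(x,u)]=1+O(d(x)^2),\qquad\mathbb E[\psi_iF(x,u)]=-x_i+O(d(x)^2),\quad i=1,\dots,n.$$

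**Discussion** Assumption [B1] plays the role of [A0] and [A1]. Assumption [B2] is our nondegeneracy condition on the noise: changes in the law can shift and tilt the objective.

If the solution is unique, [B2] holds whenever $(F(x^*,u),\nabla_xF(x^*,u))$ has a nonsingular covariance matrix. One takes for the $\psi_i$ suitable linear combinations of its centered components and applies Taylor's formula. For any solution set, [B2] holds if $F$ contains an additive term $u_0-\tilde u^Tx$, where $(u_0,\tilde u)$ is bounded, is independent of the other data, and has a nonsingular covariance matrix.

Some condition of this kind is needed. If $F(x,u)=f(x)+u_0$, then we are only estimating a mean, however irregular $f$ may be.

### 4.1 The Tilted Program

Place the origin at a solution; [B2] is preserved after recombining the $\psi_i$. Define

$$\phi(y)=v^*-\min_{x\in X}\{f(x)-y^Tx\}.$$

This function is convex and Lipschitz, and $\phi\ge0=\phi(0)$. Let $s^*$ be the supremum of the $s\in[1,3]$ for which

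$$\phi(y)=\pi(y)+O(|y|^s)\quad\text{as }y\to0,\text{ for some polynomial }\pi\text{ of degree at most }2.\tag{9}$$

Every solution of (1) is a subgradient of $\phi$ at $0$. So if (9) holds with $s>1$, the solution is unique and

$$\phi(y)=\tfrac12y^TBy+O(|y|^s)\tag{10}$$

for a symmetric matrix $B$. When $s\le2$ we take $B=0$.

When the solution is unique, we also use

$$\mu(r)=\max_{|w|\le1}\phi_r(w)=\max_{x\in X}\Big\{|x|-\frac{f(x)-v^*}{r}\Big\}.$$

This function is nondecreasing, and $\mu(0+)=0$ by compactness. The next lemma replaces the usual second-order expansion of the optimal value [15, Theorem 5.8] and requires no growth condition.

**Lemma 3** *Assume [B1] and that $0$ is the only solution. Let $|y|\le r\le1$ and $0\le\delta\le1$. Let $\Delta$ be a continuous function with $|\Delta(x)-b+y^Tx|\le r(|x|^2+\delta)$ on $X$ for some number $b$. Then every minimizer $x$ of $f+\Delta$ on $X$ satisfies $|x|\le C(\mu(Cr)+\delta)$, and*

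$$\Big|\min_X(f+\Delta)-v^*-b+\phi(y)\Big|\le Cr\big(\mu(Cr)^2+\delta\big).$$

*Proof* Comparing $x$ with $0$ gives $f(x)-v^*\le C_1r|x|+2r\delta$, where $C_1=1+\max_X|x|$. Therefore $\mu(2C_1r)\ge|x|/2-\delta/C_1$, which is the first claim. The same bound holds for the minimizers of $f(x)+b-y^Tx$. At the minimizers of either objective, the two objectives thus differ by at most $Cr(\mu(Cr)^2+\delta)$. The same is then true of their minimal values. ∎

### 4.2 A Limit on Every Procedure

**Theorem 1** *Assume [B1] and [B2]. If some bound has order $\gamma>0$ along the function $\psi$ of [B2], then the solution is unique and $s^*\ge\min\{1+2\gamma,3\}$.*

*Proof* We apply Lemma 1 repeatedly, with a better $\omega$ each time. By [B2],

$$f_{P_\theta}(x)=f(x)+\theta_0-y^Tx+O\big(|\theta|\,d(x)^2\big).\tag{11}$$

**Uniqueness.** For $|\theta|\le r$, the minimizers of $f_{P_\theta}$ and of $f(x)-y^Tx$ lie in the set $\{x\in X:f(x)\le v^*+Cr\}$. Thus (6) holds with $\omega(r)$ a constant multiple of the maximum of $d^2$ on this set, and this maximum tends to zero. By Lemma 1, for $|w|\le1$ and $r\to0$,

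$$\phi_r(w)+\phi_r(-w)-2\phi_r(0)\le C|w|^2+o(1).$$

For any solution $x'$, the left side is at least $|w^Tx'|$. Taking for $w$ a small multiple of $x'$ shows that $x'=0$.

Lemma 3 now applies to (11), with $\delta=0$. Lemma 1 then gives a uniformly smooth family $a_r$ and a constant $C_0\ge1$ such that

$$\sup_{|w|\le1}|\phi_r-a_r|\le C\big(r^{2\gamma}+\mu(C_0r)^2\big).\tag{12}$$

**Growth.** So far $\mu$ could tend to zero arbitrarily slowly. We show that

$$\mu(r)=O(r^\beta)\quad\text{for every }0<\beta<\min\{1,2\gamma\}.\tag{13}$$

Fix such a $\beta$, a number $0<\eta\le\min\{1,2\gamma/\beta-1\}$, and an integer $k>4/(\eta(1-\beta))$. For small $\rho$ put

$$r=\rho/C_0,\qquad\nu=\mu(\rho)+\rho^\beta,\qquad\kappa=\nu^{\eta/2},\qquad\rho'=\kappa r.$$

The right side of (12) is at most $C\nu^{1+\eta}$. Since $0\le\phi_r\le\nu$ on the unit ball, we have $|a_r|\le C\nu$ there.

Let $|w|\le1/2$. On the ball of radius $\nu^{1/k}$ about $w$, the Taylor polynomial of $a_r$ of degree $k-1$ is bounded by $C\nu$. Equivalence of norms on polynomials gives $|\nabla^2a_r(w)|\le C\nu^{1-2/k}$. Using $\phi_r\ge0=\phi_r(0)$, we obtain for $|w|\le\kappa$

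$$\phi_r(w)\le\phi_r(w)+\phi_r(-w)-2\phi_r(0)\le C\big(\nu^{1-2/k}\kappa^2+\nu^{1+\eta}\big)\le C\nu^{1-2/k}\kappa^2.$$

Dividing by $\kappa$ gives $\mu(\rho')\le C\nu^{1-2/k}\kappa$. In terms of $A(\rho)=\mu(\rho)/\rho^\beta$, this implies for all small $\rho$ that

$$A(\rho')\le C\nu^{\eta(1-\beta)/2-2/k}\,\big(A(\rho)+1\big)\le\tfrac12\big(A(\rho)+1\big).$$

For small $\rho$ we also have $\rho^{1+\eta}\le\rho'\le\rho/2$. Iterating $\rho\mapsto\rho'$ therefore gives a sequence $\rho_j\to0$ along which $A$ is bounded. For $\rho_{j+1}\le r\le\rho_j$, monotonicity yields

$$\mu(r)\le C\rho_j^\beta\le Cr^{\beta/(1+\eta)}.$$

Since $\beta$ is arbitrary in its range and $\eta$ is arbitrarily small, (13) follows.

**Expansion.** By (13), $\phi(y)=O(|y|^{1+\beta})$. This proves the theorem if $\gamma\le1/2$. If $\gamma>1/2$, then (13) holds for all $\beta<1$. The right side of (12) is then $O(r^{\sigma-1})$ for every $\sigma<\min\{1+2\gamma,3\}$, and Lemma 2 finishes the proof. ∎

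### 4.3 A Matching Procedure

Condition (9) gives no control of the Hessian near the solution, so we do not use the Hessian correction of [1]. Our procedure uses only SAA optimal values. It combines independent replications [12], jackknife cancellation of bias [13], and cancellation of skewness by signed weights, an effect exploited for sums in [9].

Fix integers $J,K\ge2$ and a number $\tau>0$. Put $m=\lfloor N/(J(K^3+1))\rfloor$.

1. Take disjoint blocks of samples of sizes $n_0=m$ and $n_1=\dots=n_K=K^2m$. Let $\hat v_j$ be the SAA optimal value of block $j$.
2. Form $T=\sum_{j=0}^Kw_j\hat v_j$, where $w_0=-1/(K^2-1)$ and $w_1=\dots=w_K=K/(K^2-1)$.
3. Compute $J$ copies $T_1,\dots,T_J$ from disjoint data. Put $Y_l=T_l+\tau Z_l/\sqrt m$, where the $Z_l$ are independent standard normal variables.
4. Return the Student bound

$$U_N=\bar Y+t_{J-1,\alpha}\,S_Y/\sqrt J.\tag{14}$$

Here $\bar Y$ and $S_Y$ are the sample mean and standard deviation of the $Y_l$, and $t_{J-1,\alpha}$ is the Student $\alpha$-quantile. The weights satisfy

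$$\sum_jw_j=1,\qquad\sum_j\frac{w_j}{n_j}=0,\qquad\sum_j\frac{w_j^3}{n_j^2}=0.\tag{15}$$

For comparison, the *normal bound* is $\hat v+z_\alpha\hat\sigma/\sqrt N$. Here $\hat v$ and $\hat x$ are the SAA value and a solution for the whole sample, $\hat\sigma^2$ is the sample variance of $F(\hat x,u)$, and $z_\alpha$ is the normal quantile.

**Theorem 2** *Assume [B1] and that (9) holds for some $s\in(1,3]$. Then the bound (14) satisfies (4), and its coverage error is $O(N^{-(s-1)/2}\log^sN)$ uniformly over each $\mathcal Q_N(R)$. If $s\le2$ and [B2] holds, the same is true of the normal bound.*

*Proof* Put $r=N^{-1/2}\log N$. In this proof, expectations are under $Q\in\mathcal Q_N(R)$, and all estimates are uniform in $Q$.

**Expansion of an SAA value.** The remainder $e(x,u)=F(x,u)-F(0,u)-\nabla_xF(0,u)^Tx$ is uniformly Lipschitz in $x$ and is bounded by $C|x|^2$. For any bounded function $q(u)$, the Cauchy–Schwarz inequality gives $|\mathbb E_Qq-\mathbb E_Pq|\le RN^{-1/2}\|q\|_\infty$.

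Apply this inequality and Hoeffding's inequality to the components of $\nabla_xF(0,u)$, and to $e(x,u)/|x|^2$ for the nonzero $x$ in an $N^{-3/2}$-net of $X$ of polynomial size. Let $Q'$ be either $Q$ or the empirical law of a block. Outside an event of probability $O(N^{-1})$, the function $\Delta=f_{Q'}-f$ then satisfies the hypothesis of Lemma 3, with

$$b=\Delta(0),\qquad y=-\nabla\Delta(0),\qquad\delta=r^2.$$

By (10), $\mu(r)=O(r^{\min\{s-1,1\}})$, so the error in Lemma 3 is $O(r^s)$. Consequently,

$$v(Q')=f_{Q'}(0)-\tfrac12\nabla\Delta(0)^TB\,\nabla\Delta(0)+O(r^s).$$

Define the bounded, centered variables

$$\eta_i=\nabla_xF(0,u_i)-\nabla f_Q(0),\qquad\xi_i=F(0,u_i)-f_Q(0)-\big(\nabla f_Q(0)-\nabla f(0)\big)^TB\eta_i .$$

Subtract the expansion for $Q$ from that for block $j$. With bars denoting block averages, we obtain

$$\hat v_j-v(Q)=\bar\xi_j-\tfrac12\bar\eta_j^TB\bar\eta_j+O(r^s).\tag{16}$$

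Outside the exceptional event we thus have $\sqrt m\,(T-v(Q))=L+D+O(\sqrt N r^s)$, where

$$L=\sum_i\epsilon_i\xi_i,\qquad D=-\frac{\sqrt m}2\sum_jw_j\,\bar\eta_j^TB\bar\eta_j .$$

Here $\epsilon_i=\sqrt m\,w_j/n_j=O(N^{-1/2})$ for $i$ in block $j$. Since $\mathbb EL^2=O(1)$ and $\mathbb ED^2=O(N^{-1})$, condition (4) follows.

**Cancellation.** Let $h$ be bounded, with bounded derivatives up to order six. Then

$$\mathbb Eh(L+D)=\mathbb Eh(L)+\mathbb E[Dh'(L)]+O(N^{-1}).$$

Let $G$ be a centered normal variable with the variance of $L$. Replace the summands of $L$, one at a time, by normal variables of the same variance. Taylor's formula gives

$$\mathbb Eh(L)-\mathbb Eh(G)=\tfrac16\,\mathbb E\xi_1^3\sum_i\epsilon_i^3\,\mathbb Eh'''(L_i)+O(N^{-1}),$$

where $L_i$ is the partly replaced sum without its $i$th term. The same replacement, applied to $h'''$, gives $\mathbb Eh'''(L_i)=\mathbb Eh'''(G)+O(N^{-1/2})$. By (15), $\sum_i\epsilon_i^3=0$. Hence $\mathbb Eh(L)=\mathbb Eh(G)+O(N^{-1})$.

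For the term containing $D$, put $\chi=\mathbb E[\xi_1\eta_1]$ and

$$A_1=\mathbb E[\eta_1^TB\eta_1]\,\mathbb Eh'(L),\qquad A_2=\chi^TB\chi\;\mathbb Eh'''(L).$$

Removing one summand from $L$ shows that $\mathbb E[\eta_i^TB\eta_i\,h'(L)]=A_1+O(N^{-1/2})$. Now let $i\ne l$. By independence and centering, we may replace $h'(L)$ in $\mathbb E[\eta_i^TB\eta_l\,h'(L)]$ by

$$h'(L)-h'(L-\epsilon_i\xi_i)-h'(L-\epsilon_l\xi_l)+h'(L-\epsilon_i\xi_i-\epsilon_l\xi_l).$$

That expectation therefore equals $\epsilon_i\epsilon_lA_2+O(N^{-3/2})$. Summing within each block and using (15), we find

$$\mathbb E[Dh'(L)]=-\frac{\sqrt m}2\Big(A_1\sum_j\frac{w_j}{n_j}+mA_2\sum_j\frac{w_j^3}{n_j^2}\Big)+O(N^{-1})=O(N^{-1}).$$

Altogether,

$$\mathbb Eh\big(\sqrt m\,(T-v(Q))\big)=\mathbb Eh(G)+O(\sqrt N r^s).\tag{17}$$

**Coverage.** The event $\{v(Q)\le U_N\}$ says that the vector $(\sqrt m\,(Y_l-v(Q)))_l$ lies in a fixed set $\mathcal A\subset\mathbb R^J$. This set has probability $\alpha$ under $\mathcal N(0,\varsigma^2I)$ for every $\varsigma>0$. The function $\Psi(t)=\mathbb P(t+\tau Z\in\mathcal A)$ has bounded derivatives of every order. Applying (17) to each argument of $\Psi$ in turn shows that the coverage is $\alpha+O(\sqrt Nr^s)$.

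**The normal bound.** Let $s\le2$, so that $B=0$. The expansion (16) also holds for the whole sample, and Lemma 3 gives $|\hat x|=O(r^{s-1})$. By [B1] and Hoeffding's inequality, $\hat\sigma^2=\mathbb E\xi_1^2+O(r^{s-1})$ outside an event of probability $O(N^{-1})$. By [B2], $\mathbb E\xi_1^2$ is bounded away from zero for large $N$. The Berry–Esseen theorem gives the claim. ∎

The normal noise in step 3 removes the need for Cramér's condition. The loss of first-order efficiency can be made small, since the limiting variance of $\sqrt N(\bar Y-v^*)$ is

$$\frac{K^2-K+1}{(K-1)^2}\operatorname{Var}F(x^*,u)+(K^3+1)\tau^2 .$$

Theorems 1 and 2 together determine the exponent, with no constraint qualification or convexity.

**Theorem 3** *Under [B1] and [B2], for every compact $X$ and every $\alpha\in(0,1)$,*

$$\min\{\gamma^*,1\}=\frac{s^*-1}{2}.$$

*The bound (14) has every positive order below this value.*

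### 4.4 Consequences for Nonlinear Programs

We now express $s^*$ in terms of the program, assuming (2) and LICQ at every solution. The duality between second-order expansions of a convex function and of its conjugate is classical [14, Chapter 13]. We need a version that preserves the exponent of the remainder and does not assume convexity.

**Lemma 4** *Assume [B1], (2), and LICQ at every solution. For $2<s\le3$, the expansion (9) holds if and only if the program is $s$-regular.*

*Proof* Under either condition the solution is unique. We take $x^*=0$ and $v^*=0$.

**Straightening the constraints.** By LICQ there are $C^3$ local coordinates $\zeta=(z,w)$ in which $w$ lists the active functions $-g_i$. Thus $x=A\zeta+O(|\zeta|^2)$ with $A$ invertible. A neighborhood of $0$ in $X$ becomes the set $\tilde X$ on which $|z|\le\varepsilon$, with $w_i=0$ for equalities and $0\le w_i\le\varepsilon$ for inequalities.

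The transformed objective $\tilde f$ has a Lipschitz gradient, and $\tilde f(z,0)=f^e(z)$. Moreover, $\nabla\tilde f(0)=(0,\lambda)$, where $\lambda$ is the Lagrange multiplier. Put $\tilde\phi(y)=\max_{\tilde X}\{y^T\zeta-\tilde f(\zeta)\}$.

Either condition implies that $f(x)\ge c|x|^2$ on $X$. If (9) holds, use $f(x)\ge y^Tx-\phi(y)$ and (10), with $y$ a small multiple of $x$. If the program is $s$-regular, then $\tilde f(z,w)\ge f^e(z)+c|w|\ge c'|\zeta|^2$ for small $\varepsilon$, and compactness extends the bound to $X$.

The optimizers defining $\phi(y)$ and $\tilde\phi(y)$ are therefore $O(|y|)$. Hence $\phi(y)=\tilde\phi(A^Ty)+O(|y|^3)$, and we may replace $\phi$ by $\tilde\phi$.

**Strict complementarity.** Suppose that $\lambda_i=0$ for an active inequality, and let $e$ be the unit vector of the coordinate $w_i$. For small $t>0$ we have $\tilde f(te)\le Ct^2$, so $\tilde\phi(te)\ge t^2/(4C)$. On the other hand, $\tilde\phi(-te)=0$, because $w_i\ge0$ and $\tilde f\ge0$. This is incompatible with (9).

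Either condition thus implies [A5]. For small $\varepsilon$ and $y$, the maximizers then have $w=0$. Writing $q$ for the $z$-component of $y$, we obtain

$$\tilde\phi(y)=\phi^e(q):=\max_{|z|\le\varepsilon}\{q^Tz-f^e(z)\}.$$

**Duality of the expansions.** Suppose that (3) holds. The maximizers are $O(|q|)$, so $\phi^e(q)=\frac12q^TH^{-1}q+O(|q|^s)$.

Conversely, suppose that $\phi^e(q)=\frac12q^TBq+O(|q|^s)$. Since $f^e(z)\le C|z|^2$, we have $\phi^e(q)\ge c|q|^2$ near $0$, so $B$ is positive definite. Given a small $z\ne0$, put $q=B^{-1}z$, and let $z'$ be a maximizer for $q$. For $|h|\le|q|$,

$$h^Tz'\le\phi^e(q+h)-\phi^e(q)\le h^Tz+C|h|^2+C|q|^s .$$

Choosing $h$ parallel to $z'-z$ and of length $|q|^{s/2}$ gives $|z'-z|\le C|q|^{s/2}$. The point $z'$ is interior, so $\nabla f^e(z')=q$. The definition of $\phi^e$ and the Lipschitz continuity of $\nabla f^e$ now yield

$$0\le f^e(z)-\big(q^Tz-\phi^e(q)\big)\le C|z-z'|^2\le C|z|^s.$$

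This is (3), with $H=B^{-1}$. ∎

We can now state the main result.

**Theorem 4** *Assume [B1], [B2], (2), and LICQ at every solution.*

*(a) If the program is $s$-regular for some $s\in(2,3]$, and $\bar s$ is the supremum of such $s$, then $\min\{\gamma^*,1\}=(\bar s-1)/2$.*

*(b) Otherwise $\gamma^*=1/(2p^*-2)\le1/2$, and the normal bound has every positive order below $\gamma^*$.*

*(c) If [A2] also holds, the following are equivalent: $\gamma^*>1/2$; $\gamma^*\ge1$; and [A3], [A5], and [A6] all hold.*

*Proof* By Lemma 4, $s^*=\bar s$ in case (a) and $s^*\le2$ in case (b). Theorem 3 gives (a).

In case (b), if there are several solutions, then $s^*=1$ and $p^*=\infty$. Suppose that the solution is unique, and let $p\ge2$ and $p'=p/(p-1)$. The inequality $f(x)-v^*\ge c|x|^p$ implies $\phi(y)\le C|y|^{p'}$. Conversely, if the latter bound holds near $0$, taking $y=\varepsilon|x|^{p-2}x$ with $\varepsilon$ small gives

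$$f(x)-v^*\ge y^Tx-\phi(y)\ge(\varepsilon-C\varepsilon^{p'})|x|^p .$$

Hence $s^*=1+1/(p^*-1)$, and Theorems 2 and 3 give (b).

Under [A2], the function $f^e$ has a Lipschitz Hessian, which at $0$ is the reduced Hessian of the Lagrangian. For every $s\in(2,3]$, $s$-regularity is then equivalent to [A3], [A5], and [A6] together. This proves (c). ∎

## 5 Test Problems

The problems below have the form

$$F(x,u)=u_0-u_1x+F_0(x,u_2),\qquad x\in\mathbb R,$$

where $u_0,u_1,u_2$ are independent and $u_0,u_1$ are uniform on $[-1,1]$. Assumption [B2] holds with $\psi=3(u_0,u_1)$. For instance, $F_0=x^2/2$ on $[0,1]$ violates only [A5] and has $\gamma^*=1/2$. The choice $F_0=x^4$ on $[-1,1]$ violates only [A6] and has $\gamma^*=1/6$. From now on, $X=[-1,1]$.

### 5.1 Two-stage programs

Consider a quadratic second stage with one inequality:

$$F_0(x,u_2)=\tfrac12x^2+\min\{\tfrac12t^2:\ t\ge x-u_2\}.\tag{18}$$

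Let $u_2$ be the $k$th power of a uniform variable on $[0,1]$, where $k>1$. Then $f(x)=x^2/2+c_kx_+^{2+1/k}$ with $c_k>0$. All of [A0]–[A6] hold except [A2], and Theorem 4 gives

$$\gamma^*=\frac12+\frac1{2k}.$$

Every exponent in $(1/2,1)$ occurs. In the locally uniform sense, no method extends the rate of [1] to all two-stage quadratic programs.

### 5.2 Coverage at fixed laws

The two-stage obstruction persists without uniformity. In (18), let $u_2\in[0,1]$ have an atom at every rational. Let $O=\{(\theta_0,y):|\theta_0|<0.1,\ 0<y<0.1\}$.

**Proposition 1** *For every bound, the following set is meager in $O$: the set of $\theta$ such that, under the fixed law $P_\theta$, condition (4) holds and the coverage error is $O(N^{-\gamma})$ for some $\gamma>1/2$.*

*Proof* The set is contained in $\bigcup_jE_j$, where $E_j$ consists of the $\theta$ such that, for all $N\ge j$,

$$\mathbb P_{P_\theta}\big(\sqrt N|U_N-v(P_\theta)|\le j\big)\ge\tfrac12,\qquad\big|\mathbb P_{P_\theta}(v(P_\theta)\le U_N)-\alpha\big|\le N^{-1/2-1/j}.$$

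Suppose that $E_j$ is dense in a nonempty open set $O'\subset O$. The first inequality extends to $O'$ by upper semicontinuity. The second extends by continuity to every $\theta\in O'$ for which $v(P_\theta)$ is not one of the countably many atoms of $U_N$ under $P$. Since $v(P_\theta)=v^*+\theta_0-\phi(y)$, the coverage is left-continuous in $\theta_0$. The second inequality therefore holds on all of $O'$.

The solution for $P_\theta$ satisfies $x+\mathbb E(x-u_2)_+=y$, so it is rational for some $\theta\in O'$. There the one-sided second derivatives of the objective differ. By Lemma 4, $s^*\le2$ at $P_\theta$.

The nearby laws $P_{\theta'}$ are the perturbations of $P_\theta$ along $\psi/(1+\theta^T\psi)$, and this function satisfies [B2] at $P_\theta$. The bound has order $1/2+1/j$ along it, which contradicts Theorem 1. ∎

### 5.3 The exponent one

Let $u_2$ be uniform on $[-1,1]$, and let $F_0=x^2/2+u_2x_+^2/4$. Then $f(x)=x^2/2$ and [A0]–[A6] all hold, so $\gamma^*\ge1$.

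Along $\psi=3(u_0,u_1,u_2)$, relation (6) holds with $\omega=0$ for the function

$$\bar\phi(y_1,y_2)=\begin{cases}y_1^2/2,&y_1\le0,\\ y_1^2/(2+y_2),&y_1>0.\end{cases}$$

If some bound had order $\gamma>1$, Lemmas 1 and 2 would give a polynomial expansion of $\bar\phi$ with remainder $o(|y|^3)$. But $\bar\phi(t,t)=t^2/2-t_+^3/4+O(t^4)$. Hence $\gamma^*=1$, although $f$ is a quadratic. The cap in Theorem 3 therefore cannot be removed.

## 6 Conclusions

For programs with Lipschitz gradients and nondegenerate noise, the best exponent of locally uniform one-sided coverage, up to $1$, is determined by the tilted optimal value. Under LICQ, assumptions [A3], [A5], and [A6] of Anitescu and Petra, the last in the form (3), are necessary for any exponent above $1/2$. Given these, their rate $O(N^{-1+a})$ is attainable for all $a>0$ exactly when (3) holds for all $s<3$. This expansion at a single point is the weakest replacement for [A2].

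The analysis has limits. It identifies exponents, but not logarithmic factors or constants. It does not exclude a faster rate at an individual degenerate law when uniformity is dropped. Assumption [B1] excludes linear recourse. Finally, two-sided intervals whose tail errors are allowed to cancel are not covered, because the positive slope in Lemma 1 comes from the nesting of the events $\{U_N\ge t\}$.
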